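# Rough Approximations of Languages by Longest Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler, self-contained proof of Buszkowski's theorem [4] that unification-based learning of categorial grammars determines the lower and the upper approximation of a language from a finite sample. The original proof depends on the correctness of a unification algorithm. We replace the algorithm by one definition: each type is sent to the longest type which all unifiers identify with it. The theorem is obtained under its original hypotheses, for functor-argument structures, phrase structures and strings.

## 1. Introduction

In Gold's model of learning [8], a learner sees finitely many expressions of a language and knows that the language has a grammar in some class $\mathcal G$. Usually many grammars fit the sample. The expressions generated by all of them are certainly in the language, and those generated by at least one are possibly in it. Following Pawlak's theory of rough sets [15], Buszkowski [4] called these two sets the lower and the upper approximation of the language.

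The main theorem of [4] (Theorem 5.1 there, with Theorem 5.3 for strings) describes both sets by means of the learning procedure of Buszkowski and Penn [3, 5], also studied by Kanazawa [10] and Marciniec [12]. We know of no proof other than the original one. It rests on three imported facts:

1. a lemma of [5] on the general form of a grammar,
2. the preservation of generated structures under substitution,
3. the correctness of the unification algorithm, adapted to families of sets of types.

The third fact carries most of the weight, since it supplies most general unifiers. Their existence cannot be bypassed: a special case of the theorem asserts it (see section 5). In the textbook proof, due to Robinson [18] and written out fully in [1], one locates a disagreement between two terms and shows that one side is a variable absent from the other. One then eliminates this variable, proves that the process terminates, and shows by induction that the outcome is a unifier and is most general.

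In this paper all these steps are dropped. Call two types equivalent if every unifier identifies them, and send each type to the longest type equivalent to it, breaking ties alphabetically. This map commutes with the connectives, and so it is a most general unifier. The rest of the proof is shortened as well. Facts 1 and 2 come from one observation on labeled trees, and the hypotheses on $\mathcal G$ are applied once, instead of separately for each approximation. No outside result is used to prove the theorem.

Our contribution is the argument with longest types, which we have not met elsewhere. Its nearest relative is the method of Huet [9] and Paterson and Wegman [14], discussed in section 4. The idea of lemma 4.1 belongs to [5], and the way of applying the hypotheses on $\mathcal G$ belongs to [4].

Section 2 fixes the notation for grammars, and section 3 defines the approximations. Section 4 proves the two lemmas we need. The theorem is proved in section 5.

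## 2. Categorial grammars

*Atoms* are the constant $S$ and the variables $x_0,x_1,\ldots$. *Types* are atoms and the *compound* types $(A/B)$, $(A\backslash B)$, where $A,B$ are types. We regard a type as a string in which every atom is one symbol, and write $|A|$ for its length. Outer parentheses are often not printed.

A *substitution* is a map $\alpha$ from types to types such that
$$S\alpha=S,\qquad (A/B)\alpha=(A\alpha/B\alpha),\qquad (A\backslash B)\alpha=(A\alpha\backslash B\alpha).$$
Its values on variables may be chosen arbitrarily. Clearly $|A|\le|A\alpha|$. By $\alpha\beta$ we mean $\alpha$ followed by $\beta$.

Fix a finite lexicon $\Sigma$. A (classical categorial) *grammar* is a finite set $G$ of pairs $(v,A)$, where $v\in\Sigma$ and $A$ is a type. We put $G(v)=\{A:(v,A)\in G\}$ and $G\alpha=\{(v,A\alpha):(v,A)\in G\}$.

The set $F(\Sigma)$ of *functor-argument structures* (f-structures) is generated from $\Sigma$ by two operations, $(XY)_1$ and $(XY)_2$. The index points to the *functor*, and the other constituent is the *argument*. We view a finite set $D\subseteq F(\Sigma)$ as a forest of disjoint binary trees with words at the leaves. A *typing* of $D$ labels its nodes with types so that:

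(T1) every root has type $S$,

(T2) if a node has type $A$ and its argument daughter has type $B$, then its functor daughter has type $A/B$ when it stands on the left, and $B\backslash A$ when it stands on the right.

For a typing $t$, let $G_t$ be the grammar consisting of the pairs (word, type) found at the leaves. Substitutions preserve (T1) and (T2), so:
$$\text{if } t \text{ is a typing of } D, \text{ then so is } t\alpha, \text{ and } G_{t\alpha}=G_t\alpha. \tag{1}$$

The *f-language* $L_f(G)$ consists of those $X$ which have a typing $t$ with $G_t\subseteq G$. This is the usual definition, since such a typing is a derivation tree by which $G$ assigns $S$ to $X$. Different trees are typed independently, so:
$$D\subseteq L_f(G)\ \text{ iff }\ G_t\subseteq G \text{ for some typing } t \text{ of } D. \tag{2}$$

Erasing the indices from an f-structure gives a *phrase structure*, and erasing the brackets too gives a string. The corresponding images of $L_f(G)$ are the *p-language* $L_p(G)$ and the *string language* $L_s(G)$.

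## 3. Approximating languages

Fix a class $\mathcal G$ of grammars. Let $L_*$ be one of $L_f,L_p,L_s$, and let $e$ range over expressions of the corresponding kind. A *sample* is a nonempty finite set of expressions. The grammars *consistent* with a sample $D$ form the set
$$\mathcal C(D)=\{G\in\mathcal G: D\subseteq L_*(G)\}.$$
Let $L$ belong to $L_*(\mathcal G)=\{L_*(G):G\in\mathcal G\}$, and let $D\subseteq L$. The *lower* and the *upper approximation* of $L$ are
$$\mathrm{LA}^{\mathcal G}(L,D)=\bigcap_{G\in\mathcal C(D)}L_*(G),\qquad \mathrm{UA}^{\mathcal G}(L,D)=\bigcup_{G\in\mathcal C(D)}L_*(G).$$
Thus $e\in\mathrm{UA}^{\mathcal G}(L,D)$ iff $\mathcal C(D\cup\{e\})\ne\emptyset$.

We call $\mathcal B\subseteq\mathcal C(D)$ a *base* for $D$ if for every $G\in\mathcal C(D)$ there is $H\in\mathcal B$ with $L_*(H)\subseteq L_*(G)$. These are conditions (AL1), (AL2) of [4]; for $k$-valued grammars the idea appears in [10]. A base yields the same intersection of languages as $\mathcal C(D)$, and it is empty exactly when $\mathcal C(D)$ is. Hence, if $\mathcal B(D)$ is a base for $D$ for every sample $D$, then
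$$\mathrm{LA}^{\mathcal G}(L,D)=\bigcap_{H\in\mathcal B(D)}L_*(H),\qquad \mathrm{UA}^{\mathcal G}(L,D)=\{e:\mathcal B(D\cup\{e\})\ne\emptyset\}. \tag{3}$$

## 4. General forms and unifiers

Let $D$ be a sample of f-structures. Read from the roots downward, (T1) and (T2) leave the types of argument nodes free and determine all the others. So each choice of types for the argument nodes extends to exactly one typing. Let $t_D$ be the typing obtained by choosing distinct variables. The grammar $\mathrm{GF}(D)=G_{t_D}$ is the *general form* of [5], where the next lemma also originates.

**Lemma 4.1.** $D\subseteq L_f(G)$ iff $\mathrm{GF}(D)\alpha\subseteq G$ for some substitution $\alpha$.

**Proof:**
Given a typing $t$ of $D$, let $\alpha$ send the variable of each argument node to the type of that node in $t$. The typings $t$ and $t_D\alpha$ agree on argument nodes, so they are equal. By (1), the grammars $G_t$ are therefore exactly the grammars $\mathrm{GF}(D)\alpha$. Now apply (2). □

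Let $\mathcal T$ be a family of sets of types. A *unifier* of $\mathcal T$ is a substitution which is constant on each set in $\mathcal T$. A unifier $\sigma$ is *most general* (an m.g.u.) if every unifier has the form $\sigma\gamma$ for some substitution $\gamma$.

**Lemma 4.2.** If $\mathcal T$ has a unifier $\alpha$, then it has a unifier $\sigma$ such that $\sigma\beta=\beta$ for every unifier $\beta$. In particular, $\sigma$ is an m.g.u.

**Proof:**
Write $A\approx B$ if $A\beta=B\beta$ for every unifier $\beta$ of $\mathcal T$. Order the symbols with $S$ first, then the parentheses and slashes, then $x_0,x_1,\ldots$. Define
$$A\sigma=\text{the alphabetically first among the longest types in the }\approx\text{-class of }A.$$
This type exists, because $B\approx A$ implies $|B|\le|B\alpha|=|A\alpha|$, and a nonempty set of strings of one length has an alphabetically first member.

We check that $\sigma$ is a substitution. By the same inequality, the class of $S$ contains only atoms, so $S\sigma=S$. Now consider the class of $(A\circ B)$, where $\circ$ is either slash. Its longest members are compound. A substitution keeps the main connective and acts on the two sides separately, and at least one unifier exists. So the compound members of the class are exactly the types
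$$(A'\circ B')\quad\text{with } A'\approx A,\ B'\approx B.$$
Such a type is longest iff $A'$ and $B'$ are longest in their own classes. This fixes the lengths of $A'$ and $B'$, so the alphabetically first choice is $A'=A\sigma$, $B'=B\sigma$. Thus $(A\circ B)\sigma=(A\sigma\circ B\sigma)$.

Each set in $\mathcal T$ lies within one class, so $\sigma$ is a unifier. Finally, $A\sigma\approx A$ says that $A\sigma\beta=A\beta$ for every unifier $\beta$. □

For example, let $\mathcal T$ consist of the single set $\{x/y,\ (y\backslash S)/z\}$, where $y$ precedes $z$. The class of $x$ is $\{x,\ y\backslash S,\ z\backslash S\}$ and the class of $y$ is $\{y,z\}$. So $x\sigma=y\backslash S$ and $y\sigma=z\sigma=y$.

The statement of lemma 4.2 is classical [18], and the condition $\sigma\beta=\beta$ is the familiar description of an idempotent m.g.u. (see [1, 11]). Our proof does not use finiteness of $\mathcal T$; unification of infinite sets was treated by Fokkink [7] and Marciniec [13].

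Taking representatives of classes of terms goes back to [9, 14]; see also [2]. There one generates an equivalence on the subterms of the problem, checks that it has no clashes or cycles, and unfolds the representatives recursively. Here the equivalence is defined on all types, and a longest representative is already fully unfolded. Another route to m.g.u.'s goes through the lattices of terms and substitutions [6, 16, 17], but it first requires the construction of least common generalizations.

## 5. Main results

For a sample $D\subseteq F(\Sigma)$, put $\mathcal T(D)=\{\mathrm{GF}(D)(v):v\in\Sigma\}$. A *partition* of $\mathcal T(D)$ is obtained by partitioning each of its sets and collecting all the blocks. For a substitution $\alpha$, the partition $\mathcal T(D)/{\equiv_\alpha}$ divides each set according to the values of $\alpha$. Thus $\alpha$ is a unifier of it. The output of the learning procedure is
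$$\mathrm{OUT}^{\mathcal G}(D)=\mathcal G\cap\{\mathrm{GF}(D)\sigma:\ \sigma\text{ is an m.g.u. of some partition of }\mathcal T(D)\}.$$

We keep the names which the two hypotheses have in [4]:

(G3) every subset of a grammar from $\mathcal G$ belongs to $\mathcal G$,

(G4) for all $D$ and $\alpha$ with $\mathrm{GF}(D)\alpha\in\mathcal G$, every m.g.u. $\sigma$ of $\mathcal T(D)/{\equiv_\alpha}$ satisfies $\mathrm{GF}(D)\sigma\in\mathcal G$.

**Theorem 5.1.** (Buszkowski [4]) Assume (G3) and (G4). If $L\in L_f(\mathcal G)$ and $D\subseteq L$ is nonempty and finite, then
$$\mathrm{LA}^{\mathcal G}(L,D)=\bigcap\{L_f(H):H\in\mathrm{OUT}^{\mathcal G}(D)\},$$
$$\mathrm{UA}^{\mathcal G}(L,D)=\{X\in F(\Sigma):\mathrm{OUT}^{\mathcal G}(D\cup\{X\})\ne\emptyset\}.$$

**Proof:**
By (3), it suffices to show that $\mathrm{OUT}^{\mathcal G}(D)$ is a base for $D$, for an arbitrary sample $D$. Lemma 4.1 gives $\mathrm{OUT}^{\mathcal G}(D)\subseteq\mathcal C(D)$.

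Let $G\in\mathcal C(D)$. By lemma 4.1, $\mathrm{GF}(D)\alpha\subseteq G$ for some $\alpha$. By lemma 4.2, $\mathcal T(D)/{\equiv_\alpha}$ has an m.g.u. $\sigma$ with $\sigma\alpha=\alpha$. Put $H=\mathrm{GF}(D)\sigma$. Then $\mathrm{GF}(D)\alpha\in\mathcal G$ by (G3), so $H\in\mathrm{OUT}^{\mathcal G}(D)$ by (G4). Moreover $H\alpha=\mathrm{GF}(D)\alpha\subseteq G$. By (1), every typing $t$ with $G_t\subseteq H$ yields a typing $t\alpha$ with $G_{t\alpha}\subseteq G$. Hence $L_f(H)\subseteq L_f(G)$. □

Now let $D$ be a sample of strings or of phrase structures. An *analysis* of $D$ is a set $D'$ obtained by choosing, for each $e\in D$, one f-structure which erases to $e$. As in [4], $\mathrm{OUT}^{\mathcal G}(D)$ is the union of the sets $\mathrm{OUT}^{\mathcal G}(D')$ over all analyses. The string case of the next theorem is Theorem 5.3 of [4].

**Theorem 5.2.** Assume (G3) and (G4). For $L_*=L_s$ and for $L_*=L_p$, the equalities (3) hold with $\mathcal B=\mathrm{OUT}^{\mathcal G}$.

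**Proof:**
$\mathcal C(D)$ is the union of the sets $\mathcal C(D')$ over all analyses $D'$, and each $\mathrm{OUT}^{\mathcal G}(D')$ is a base for $D'$. Since $L_f(H)\subseteq L_f(G)$ implies $L_*(H)\subseteq L_*(G)$, the union of these bases is a base for $D$. □

This completes the proof. An algorithm is needed only to compute the two sets, and for that purpose we quote Robinson's result [18]: given a finite set of equations between terms, one can decide whether it has a unifier and, if so, compute an m.g.u.

**Corollary 5.1.** ([4]) Let $\mathcal G$ satisfy (G3) and (G4), and be recursive and closed under renaming of variables. For each of the three kinds of expressions, one can decide from $D$ and $e$ whether $e\in\mathrm{LA}^{\mathcal G}(L,D)$ and whether $e\in\mathrm{UA}^{\mathcal G}(L,D)$.

**Proof:**
There are finitely many analyses and partitions to inspect. Two m.g.u.'s of one partition are instances of each other, so the resulting grammars differ by a renaming. Hence a finite list representing $\mathrm{OUT}^{\mathcal G}(D)$ up to renaming is computable, and likewise for $D\cup\{e\}$. One tests $e\in L_*(H)$ by computing the possible types bottom-up in each of the finitely many f-structures over $e$. Now apply theorems 5.1 and 5.2. □

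We claimed in the introduction that no proof of theorem 5.1 can avoid the existence of m.g.u.'s. To see this, let $\mathcal G$ consist of the grammars with at most one type per word; it satisfies (G3) and (G4). Suppose $\alpha$ unifies $\mathcal T(D)$. Then $\mathrm{GF}(D)\alpha\in\mathcal C(D)$, so the second equality of the theorem, applied to any $X\in D$, gives $\mathrm{OUT}^{\mathcal G}(D)\ne\emptyset$. Thus an m.g.u. $\sigma$ of some partition unifies $\mathcal T(D)$ itself. Every unifier of $\mathcal T(D)$ unifies that partition, so $\sigma$ is an m.g.u. of $\mathcal T(D)$.

Finally, we comment on the word "partition". We use it as section 5 of [4] does, where every $\mathcal T(D)/{\equiv_\alpha}$ counts as a partition. The wording in section 4 of [4] asks, more narrowly, that all blocks contained in a set $T\in\mathcal T(D)$ together form a partition of $T$. The two readings agree unless $D$ contains two one-word structures, since only roots share a type in $t_D$.

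In that exceptional case the wider reading is necessary. Take $D=\{v,\ w,\ (va)_2,\ (wb)_2\}$, with general form
$$v\mapsto S,\,x;\qquad w\mapsto S,\,y;\qquad a\mapsto x\backslash S;\qquad b\mapsto y\backslash S.$$
Let $\mathcal G$ consist of the grammars giving $w$ at most one type; it satisfies (G3) and (G4). On the narrow reading, a partition splits both of $\{S,x\}$ and $\{S,y\}$ or neither. The only output in $\mathcal G$ then sends $x$ and $y$ to $S$, and it generates $(wa)_2$. But sending only $y$ to $S$ gives a grammar in $\mathcal C(D)$ which does not generate $(wa)_2$, so the first equality would fail.
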